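\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem]{thm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}

\title{A Phase Transition for the Reachable Houses\\ of Pareto Optimal Matchings under Random Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the house allocation problem, each of $m$ applicants ranks $n\ge m$ houses. A house is \emph{reachable} if some Pareto optimal matching (POM) uses it. Asinowski, Keszegh and Miltzow proved that at most $m(\ln m+1)$ houses are reachable, and that reachability is NP-complete. We ask how many houses are reachable when the rankings are independent and uniformly random.

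The answer is discontinuous in $\alpha=\lim m/n$. For $0<\alpha<1/e$, the fraction of reachable houses converges in probability to
\[1-e^{-\theta},\qquad\text{where } \theta e^{-\theta}=\alpha \text{ and } 0<\theta<1,\]
which is less than $1-1/e$. For $\alpha>1/e$, with high probability every house is reachable, and a polynomially small excess of $m/n$ over $1/e$ suffices. For $\alpha<1/e$, a single envy-free matching identifies the reachable houses, up to a number of errors that is bounded in probability, and the worst rank in any POM is logarithmic. For $\alpha>1/e$, there is a $c>0$ such that with high probability every set of at most $cn$ houses is used by some POM, and every applicant can receive each of her top $cn$ choices.
\end{abstract}

\section{Introduction}

\subsection{Definitions}

Let $A$ be a set of $m$ applicants and $B$ a set of $n\ge m$ houses. Every applicant has a strict ranking of $B$. As in~\cite{AKM}, we write these rankings as the rows of an $m\times n$ matrix $M$, with better houses further left, and we speak of \emph{rows} and \emph{elements}. The \emph{position} $(r,b)$ is the entry of row $r$ that holds $b$. Its \emph{rank} is the number of its column.

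A \emph{matching} is an injection $\tau\colon A\to B$, and $s(\tau)$ is its image. It is a \emph{Pareto optimal matching} (POM) if no other matching is at least as good for every row. A set $D\subseteq B$ is \emph{reachable} if $D\subseteq s(\tau)$ for some POM $\tau$. The set of reachable elements is $E^*=E^*(M)$. A position $(r,b)$ is \emph{reachable} if $\tau(r)=b$ for some POM $\tau$. An element is \emph{unavoidable} if every POM uses it. A matching is \emph{envy-free} if every row prefers its own element to the element of any other row.

\begin{example}\label{ex}
The boxes mark an envy-free matching in each of the following matrices.
\[
\begin{pmatrix}
1&2&\boxed{4}&3&5&6\\
1&\boxed{3}&5&2&4&6\\
2&\boxed{5}&6&1&3&4
\end{pmatrix}
\qquad\qquad
\begin{pmatrix}
1&2&\boxed{3}&4\\
1&2&\boxed{4}&3
\end{pmatrix}
\]
In the first matrix $E^*=\{1,2,3,4,5\}$, which is the set of elements in or to the left of a box. In the second matrix that set is $\{1,2,3,4\}$, but $E^*=\{1,2\}$.
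\end{example}

In all probabilistic statements, \emph{the rows of $M$ are independent uniformly random permutations of $B$}, and $n\to\infty$. An event holds \emph{with high probability} (whp) if its probability tends to $1$. Random variables $Z_n\ge0$ are \emph{bounded in probability} if $\lim_{K\to\infty}\limsup_n\Pr(Z_n>K)=0$. For $0<\alpha\le1/e$, we write $\theta=\theta(\alpha)$ for the solution of $\theta e^{-\theta}=\alpha$ in $(0,1]$.

\subsection{Results}

\subsubsection{Counting reachable elements}

Our main result says that the reachable fraction of the houses grows continuously up to $1-1/e$ and then jumps to $1$.

\begin{restatable}{thm}{thmMain}\label{thm:main}
\textup{(a)} If $m/n\to\alpha\in(0,1/e]$ and $m\le n/e-n^{2/3}$, then whp
\[|E^*|=(1-e^{-\theta}+o(1))\,n.\]
\textup{(b)} There is an absolute constant $\gamma>0$ such that if $n/e+n^{1-\gamma}\le m\le n$, then whp $E^*=B$.
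\end{restatable}

Thus a polynomially small proportion of additional applicants makes about $n/e$ further houses reachable. Below the threshold, the behavior of the first matrix in Example~\ref{ex} is typical.

\begin{restatable}{thm}{thmEnvy}\label{thm:envy}
Let $m/n\to\alpha\in(0,1/e)$. Whp there is an envy-free matching $\varphi$ that is best for every row among all envy-free matchings. Let $P$ be the set of positions $(r,b)$ with $b$ equal to or left of $\varphi(r)$. Then $P$ contains all reachable positions, whp $|P|=(\theta+o(1))n$, and the number of unreachable positions in $P$ is bounded in probability.
\end{restatable}

The existence of $\varphi$ is known~\cite{MS}, and it can be computed in polynomial time~\cite{GSV}. The new part is its relation to reachability. In particular, for $\alpha<1/e$ the set $E^*$ can be computed in polynomial time up to a number of elements that is bounded in probability.

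\subsubsection{Ranks and reachable sets}

At the same threshold, the worst outcome that a POM can impose on an applicant changes from logarithmic to linear rank.

\begin{restatable}{thm}{thmRank}\label{thm:rank}
Let $m/n\to\alpha\in(0,1/e)$ and $q=1-e^{-\theta}$. Whp the largest rank of a reachable position is $(1+o(1))\ln n/\ln(1/q)$.
\end{restatable}

\begin{restatable}{thm}{thmSets}\label{thm:sets}
Let $m/n\to\alpha\in(1/e,1]$. There is a constant $c=c(\alpha)>0$ such that whp every set of at most $cn$ elements is reachable, and every position of rank at most $cn$ is reachable.
\end{restatable}

The table collects the typical orders of magnitude. Its last line is proved in Section~\ref{sec:misc}.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $0<\alpha<1/e$ & $1/e<\alpha<1$\\
\hline
reachable elements & $\sim(1-e^{-\theta})n$ & $n$\\
reachable positions & $\sim\theta n$ & $\Theta(n^2)$\\
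largest reachable rank & $\sim\ln n/\ln(1/q)$ & $\Theta(n)$\\
unavoidable elements & $\sim(1-e^{-\alpha})n$ & $\sim(1-e^{-\alpha})n$\\
\hline
\end{tabular}
\end{center}

\subsection{Motivation and related work}

Reachable elements were first counted by Henze, Jaume and Keszegh~\cite{HJK}, who found matrices with $\Omega(m\log m)$ of them. Asinowski, Keszegh and Miltzow~\cite{AKM} proved the upper bound $m(\ln m+1)$ and characterized the unavoidable elements. Gerbner et al.~\cite{Gerbner} bounded the number of different images of POMs. Deciding reachability is NP-complete~\cite{HJK,SS}, even for lists of length three~\cite{AKM}. All these results concern the worst case. To our knowledge, reachability in a random matrix has not been studied.

The reachable positions form the support of the random serial dictatorship, in which the applicants choose in a random order. The outcome of one such order on random lists is well understood; see Frieze and Pittel~\cite{FP} and Knuth~\cite{Knuth}. Che and Tercieux~\cite{CT} showed that, in a broad class of large random markets, all Pareto efficient mechanisms yield asymptotically the same distribution of payoffs. Our threshold cannot be seen in a single fixed order, whose worst rank is whp $O(\ln n)$ for every $\alpha<1$.

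The closest work concerns envy-free matchings. Gan, Suksompong and Voudouris~\cite{GSV} find one, if it exists, by repeatedly deleting contested houses. Manurangsi and Suksompong~\cite{MS} proved that for random lists the threshold for existence is $n=em$. The drawing process of Section~\ref{sec:process} is this deletion procedure, and the constant $e$ enters for the same reason as in~\cite{MS}. Together with the simple Lemma~\ref{lem:envy}, the procedure gives our upper bounds. The lower bounds need more: as Example~\ref{ex} shows, the procedure can run into elements that no POM uses. We attach to each step a set of rows that certifies it, and show that these sets rarely collide.

Other thresholds for random lists include Mahdian's for popular matchings, at $n\approx1.42m$~\cite{Mahdian}. The jump in Theorem~\ref{thm:main} resembles the sudden appearance of the $k$-core in a random graph~\cite{PSW}.

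\subsection{Preliminaries}

An order of the rows defines a \emph{greedy} matching, in which each row in turn picks its leftmost free element. The POMs are exactly the greedy matchings~\cite{AS,ACMM}.

A \emph{partial matching} $\mu$ is an injection from a subset of $A$ to $B$. It \emph{covers} the elements of its image $s(\mu)$. We call $\mu$ \emph{closed} if, for every matched row $r$, it covers all elements left of $\mu(r)$ in row $r$. The first picks of a greedy matching always form a closed partial matching. Part (i) of the next lemma is a version of the equivalence of POMs and $1$-POMs in~\cite{AKM}.

\begin{lemma}\label{lem:closed}
\textup{(i)} If $\mu$ is closed, then $s(\mu)$ is reachable. If moreover $r$ is unmatched and $b$ is the leftmost uncovered element of row $r$, then $(r,b)$ is reachable.

\textup{(ii)} If $\mu_1,\mu_2$ are closed and use disjoint sets of rows, then some closed partial matching, using only those rows, has image $s(\mu_1)\cup s(\mu_2)$.
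\end{lemma}
\begin{proof}
(i) Consider the matchings of the rows of $\mu$ that are at least as good as $\mu$ for each row, and take one with minimum sum of ranks. It is a POM of these rows, so it is greedy. Since $\mu$ is closed, its image is $s(\mu)$. Extend the corresponding order by $r$, if $r$ is given, and then by the other rows.

(ii) Add to $\mu_1$ the pairs of $\mu_2$ whose elements are not in $s(\mu_1)$.
\end{proof}

In particular, $E^*(M')\subseteq E^*(M)$ whenever $M'$ consists of some of the rows of $M$. A \emph{certificate} for the position $(u,b)$ is a closed partial matching $\nu$ that uses neither $u$ nor $b$ and covers all elements left of $b$ in row $u$. In that case $(u,b)$ is reachable, and $\nu\cup\{(u,b)\}$ is closed.

\begin{lemma}\label{lem:envy}
If $\varphi$ is envy-free and $\tau$ is a POM, then $\tau(r)$ is equal to or left of $\varphi(r)$ in every row $r$.
\end{lemma}
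\begin{proof}
Generate $\tau$ greedily, and suppose that $r$ is the first row to pick an element right of $\varphi(r)$. Then an earlier row $r'$ picked $\varphi(r)$. By the choice of $r$, the row $r'$ prefers $\varphi(r)$ to $\varphi(r')$, a contradiction.
\end{proof}

We use the Chernoff, McDiarmid and Efron--Stein inequalities in their standard forms~\cite{BLM}. We also use the following elementary fact about nonnegative numbers:
\begin{equation}\label{eq:gron}
v_{i+1}\le(1+\lambda_i)v_i+d_i\ \text{ for all }i
\quad\Longrightarrow\quad
v_k\le\Big(v_0+\sum_{i<k}d_i\Big)\exp\Big(\sum_{i<k}\lambda_i\Big).
\end{equation}

\section{Exploring a random matrix}\label{sec:process}

Give each row an infinite sequence of independent uniform elements of $B$. Deleting repetitions produces a random matrix $M$ with the required distribution.

\paragraph{The drawing process.}
Every row is either \emph{active} or \emph{waiting}, and initially all rows are active. In step $i=1,2,\dots$ we choose an active row $u_i$ uniformly at random and \emph{draw} the next term $X_i$ of its sequence.
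\begin{itemize}
\item If $X_i$ has not been drawn before, then $u_i$ waits at $X_i$.
\item If $X_i$ has been drawn exactly once before, then $u_i$ stays active, and the row waiting at $X_i$ becomes active.
\item Otherwise $u_i$ stays active.
\end{itemize}
The process stops at the first time $T\le\infty$ at which no row is active.

Given the past and $u_i$, the element $X_i$ is uniform. Hence the $X_i$ are independent and uniform, and we continue them in this way after time $T$. Let $N_j(i)$ be the number of elements that occur exactly $j$ times among $X_1,\dots,X_i$. For $i\le T$, the number of active rows is $a_i=m-N_1(i)$. As $N_1$ grows by at most one per step, $T$ is the first time with $N_1(i)\ge m$.

If $T<\infty$, let $\varphi(u)$ be the element at which $u$ finally waits. No other row has drawn it, so $\varphi$ is envy-free. Moreover, no envy-free matching uses an element that is drawn twice. Indeed, at the second draw of an element $b$, two different rows have drawn $b$, and by induction all elements left of $b$ in these rows are unused. If $b$ were used, one of the two rows would envy its owner. Thus $\varphi$ is best for every row among all envy-free matchings.

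Put $t=i/n$. We call the time $i$ \emph{regular} if
\[|N_0(i)-ne^{-t}|\le n^{0.6}\qquad\text{and}\qquad|N_1(i)-nte^{-t}|\le n^{0.6}.\]
The expectations of $N_0(i)$ and $N_1(i)$ are $ne^{-t}+O(1)$ and $nte^{-t}+O(1)$. Changing one draw changes either count by at most $2$. By McDiarmid's inequality and a union bound, whp all times $i\le3n\ln n$ are regular.

\paragraph{Labels.}
Each row $u$ carries a \emph{label} $R(u)\subseteq A$ and is either \emph{clean} or \emph{dirty}. Initially it is clean and $R(u)=\{u\}$. When an element $b$ is drawn for the first time, it receives the label and the status of the drawing row and keeps them forever. So a waiting row has the same label and status as its element.

Suppose now that $u$ draws an element $b$ that was drawn before. We say that a \emph{conflict} occurs if $R(u)\cap R(b)\ne\varnothing$. The row $u$, and the row waiting at $b$ if there is one, receive the label $R(u)\cup R(b)$. They are clean if both $u$ and $b$ were clean and no conflict occurred. Otherwise they are dirty.

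\begin{lemma}\label{lem:invariant}
We can maintain the following closed partial matchings, depending only on the steps made so far.
\begin{itemize}
\item For each clean element $b$, a matching $\nu_b$ that covers $b$ and uses only rows in $R(b)$.
\item For each clean row $u$, a matching $\nu_u$ that uses only rows in $R(u)\setminus\{u\}$ and covers all elements drawn by $u$, except possibly the one at which $u$ is waiting.
\end{itemize}
\end{lemma}
\begin{proof}
Initially $\nu_u$ is empty. Suppose that a clean row $u$ draws $b$. Put $\nu^+=\nu_u$ if $b\in s(\nu_u)$, and $\nu^+=\nu_u\cup\{(u,b)\}$ otherwise. Then $\nu^+$ is closed, covers $b$, and uses only rows in $R(u)$. If $b$ is new, put $\nu_b=\nu^+$.

If $b$ is not new, there is something to do only when $b$ is clean and $R(u)\cap R(b)=\varnothing$. Then we combine $\nu_u$ with $\nu_b$ by Lemma~\ref{lem:closed}(ii). If a row $u'$ waits at $b$, then $R(u')=R(b)$, and we also combine $\nu_{u'}$ with $\nu^+$.
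\end{proof}

Step $i$ is \emph{good} if $u_i$ is clean and $X_i\notin s(\nu_{u_i})$. Otherwise it is \emph{bad}. Here, and whenever we write $R(u_i)$, we refer to the state just before the step. A good step gives a certificate for $(u_i,X_i)$ with fewer than $|R(u_i)|$ pairs. Different good steps give different positions, since a repeated draw by the same row is bad.

The next lemma is the core of the argument. Given $H>0$, let $S$ be the first time $i$ that is irregular, equals $T$, or equals $\lfloor Hn\rfloor$.

\begin{lemma}\label{lem:bad}
In each of the following cases, for large $n$, the expected number of bad steps among the first $S$ is at most $\Lambda$, and $\Ex\sum_{i\le S}|R(u_i)|\le\Lambda n$.

\textup{(a)} $H<1$ is fixed, and $\Lambda$ is a constant depending on $H$. In this case the expected number of pairs of elements with intersecting labels at time $S$ is $O(n)$.

\textup{(b)} $m=(1/e+\epsilon)n\le n$ with $\epsilon\ge n^{-1/10}$, $2\le H\le3\ln n$, and $\Lambda=(H/\epsilon)^C$ for an absolute constant $C$.
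\end{lemma}
\begin{proof}
For a row $r$, let $y^r$ be the number of active rows, and $z^r$ the number of elements, whose label contains $r$. Let $y^*$ and $z^*$ be the numbers of dirty active rows and dirty elements. Initially $(y^r,z^r)=(1,0)$ and $(y^*,z^*)=(0,0)$.

Consider the step following a time $i<S$. Write $\Ex_i$ for expectation given the past, and $\Delta$ for the change during this step. Fix $r$ and put $(y,z)=(y^r,z^r)$. Let $I$ and $I'$ indicate that $r$ lies in the label of the chosen row and of the drawn element, respectively, with $I'=0$ for a new element. Let $\xi$ be $-1$, $1$ or $0$ according as the drawn element has previously been drawn never, once, or more often. In these three cases $\Delta y$ equals
\[-I,\qquad 2\max(I,I')-I,\qquad\max(I,I')-I.\]
Therefore
\[\Delta y\le I\xi+2I',\qquad|\Delta y|\le2(I+I'),\qquad\Delta z=I\cdot\mathbf 1\{\xi=-1\}.\]
Given the past, $I$ is independent of $\xi$, and $\Ex_iI=y/a$, $\Ex_iI'=z/n$. For a fixed $\kappa>0$, the quantity $V=z+\kappa y$ thus satisfies
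\begin{align}
\Ex_i\Delta V&\le g\,\frac ya+\frac{2\kappa z}{n},\qquad\text{where } g=\frac{N_0+\kappa(N_1-N_0)}{n},\label{eq:drift}\\
\Ex_i(\Delta V)^2&\le2(1+2\kappa)^2\Big(\frac ya+\frac zn\Big).\label{eq:var}
\end{align}
The conditional probability $p_i$ of a conflict satisfies
\begin{equation}\label{eq:conflict}
p_i\le\sum_r\frac{y^r}{a}\cdot\frac{z^r}{n}.
\end{equation}
Dirtiness spreads in the same way as membership of $r$ in a label, except that a conflict may create up to two more dirty active rows. Hence $V^*=z^*+\kappa y^*$ satisfies \eqref{eq:drift}, with $y^*,z^*$ in place of $y,z$ and an additional term $2\kappa p_i$.

Finally, $\Ex_i|R(u_{i+1})|=\sum_ry^r/a$. Since $|s(\nu_u)|\le|R(u)|$, the next step is bad with conditional probability at most $y^*/a+n^{-1}\sum_ry^r/a$. It therefore suffices to bound
\begin{equation}\label{eq:goal}
\Ex\sum_{i<S}\frac{y_i^r}{a_i}\qquad\text{and}\qquad\Ex\sum_{i<S}\frac{y_i^*}{a_i}
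\end{equation}
by $O(1)$ in case (a), and by $(H/\epsilon)^{O(1)}$ in case (b). We freeze $V$ and $V^*$ at time $S$.

\medskip\noindent\emph{Case (a).}
For $i<S$, regularity gives $N_0-N_1\ge(1-H)n/4$. With $\kappa=8/(1-H)$ we have $g\le-1$, so
\[\Ex_i\Delta V\le-y/a+2\kappa V/n.\]
There are at most $n$ steps, so \eqref{eq:gron} gives $\Ex V_i=O(1)$ uniformly in $i$. Summing the displayed inequality and using $V_S\ge0$, we see that the first quantity in \eqref{eq:goal} is $O(1)$. By \eqref{eq:var},
\[\Ex_i\Delta(V^2)\le-2Vy/a+4\kappa V^2/n+O(y/a+V/n).\]
The last term has bounded total expectation. The same two arguments now give
\[\Ex V_i^2=O(1)\qquad\text{and}\qquad\Ex\sum_{i<S}V_iy_i/a_i=O(1).\]
As $z\le V$ and $m\le n$, inequality \eqref{eq:conflict} implies $\Ex\sum_{i<S}p_i=O(1)$. We apply the two arguments once more, to
\[\Ex_i\Delta V^*\le-y^*/a+2\kappa V^*/n+2\kappa p_i,\]
and find that the second quantity in \eqref{eq:goal} is $O(1)$. The number of pairs of elements with intersecting labels is at most $\sum_r(z_S^r)^2$, whose expectation is $O(n)$.

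\medskip\noindent\emph{Case (b).}
All implied constants are now absolute. Put $L=H/\epsilon$, so that $L\ge2$. Near $t=1$ only about $\epsilon n$ rows are active. To pass this bottleneck we let $\kappa$ depend on time:
\[\kappa_i=\big(\epsilon+(t-1)^2\big)^{-1/2},\qquad t=i/n.\]
Then $1/H\le\kappa_i\le\epsilon^{-1/2}\le n^{1/20}$. Since $1/\kappa$ is a $1$-Lipschitz function of $t$, we have $\kappa_{i+1}\le(1+O(\kappa_i/n))\kappa_i$. Comparison with an integral gives
\begin{equation}\label{eq:sumk}
\sum_{i\le Hn}\kappa_i/n=O(\ln L).
\end{equation}

We have $1/e-te^{-t}=\Omega(\min\{1,(t-1)^2\})$ for $t\ge0$. At a regular time it follows that
\[\frac an\ge\epsilon-n^{-0.4}+\frac1e-te^{-t}=\Omega\big(\min\{1,\kappa^{-2}\}\big).\]
In particular the process does not stop at such a time, and $n/a=O(1+\kappa^2)$. Regularity also gives
\[g\le e^{-t}(1+\kappa|t-1|)+(1+2\kappa)n^{-0.4}\le2e^{-t}+n^{-1/3}=O\big(\min\{1,\kappa^2\}\big).\]
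Hence $gn/a\le O(\kappa^2)$. Since $y\le V/\kappa$, the right side of \eqref{eq:drift} is at most $O(\kappa V/n)$. Also $y/a\le L^{O(1)}V/n$. Taking the change of $\kappa$ into account, $V_i=z_i+\kappa_iy_i$ satisfies
\begin{align*}
\Ex V_{i+1}&\le(1+O(\kappa_i/n))\,\Ex V_i,\\
\Ex V_{i+1}^2&\le(1+O(\kappa_i/n))\,\Ex V_i^2+L^{O(1)}\,\Ex V_i/n.
\end{align*}
There are at most $Ln$ steps. By \eqref{eq:gron} and \eqref{eq:sumk}, both $\Ex V_i$ and $\Ex V_i^2$ are at most $L^{O(1)}$. Then \eqref{eq:conflict} gives $\Ex[p_i\mathbf 1\{i<S\}]\le L^{O(1)}/n$, so
\[\Ex V^*_{i+1}\le(1+O(\kappa_i/n))\,\Ex V_i^*+L^{O(1)}/n.\]
Thus $\Ex V_i^*\le L^{O(1)}$ as well. Summing $y/a\le L^{O(1)}V/n$ and $y^*/a\le L^{O(1)}V^*/n$ over the steps bounds both quantities in \eqref{eq:goal} by $L^{O(1)}$.
\end{proof}

\section{Counting reachable elements and positions}

\thmEnvy*
\begin{proof}
Fix $H$ with $\theta<H<1$. The function $te^{-t}$ is strictly increasing on $[0,1]$. By regularity, whp $T=(\theta+o(1))n$ and $S=T$. The process then produces $\varphi$, and $P$ is the set of drawn positions. Lemma~\ref{lem:envy} shows that $P$ contains all reachable positions.

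An unreachable position in $P$ can be drawn only in a bad step. Moreover, $T-|P|$ is at most the number of bad steps. That number is bounded in probability, by Lemma~\ref{lem:bad}(a) and Markov's inequality.
\end{proof}

\thmMain*
\begin{proof}
(a) First let $\alpha<1/e$. By Theorem~\ref{thm:envy}, $E^*$ consists of the drawn elements, with a number of exceptions that is bounded in probability. Whp the number of drawn elements is $n-N_0(T)=(1-e^{-\theta}+o(1))n$.

Now let $\alpha=1/e$. Whp $N_1(n)\ge n/e-n^{0.6}>m$, so $T\le n$. Lemma~\ref{lem:envy} gives $|E^*|\le n-N_0(n)=(1-1/e+o(1))n$. For the lower bound, apply the first case to $\lfloor\alpha'n\rfloor$ of the rows and let $\alpha'$ increase to $1/e$.

(b) Apply Lemma~\ref{lem:bad}(b) with $H=3\ln n$. For a sufficiently small absolute constant $\gamma\le1/10$, the assumption $\epsilon\ge n^{-\gamma}$ implies $\Lambda\le\sqrt n$. Thus whp $S=\lfloor3n\ln n\rfloor$ and fewer than $n$ of these steps are bad. In particular, the drawing row is clean in at least $2n\ln n$ steps.

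Whether $u_i$ is clean is known before $X_i$ is drawn. So the elements drawn by clean rows form an initial segment of a sequence of independent uniform elements. Whp the first $2n\ln n$ terms of that sequence include all of $B$. An element drawn by a clean row is covered by the matching $\nu^+$ in the proof of Lemma~\ref{lem:invariant}, and is therefore reachable.
\end{proof}

\thmRank*
\begin{proof}
Fix a small $\eta>0$. If row $r$ has a reachable position of rank greater than $k$, then in some greedy matching its first $k$ elements are picked by earlier rows. They all lie in $E^*(M-r)$, where $M-r$ is $M$ without row $r$. This set is independent of row $r$ and is contained in $E^*(M)$. Hence the probability that some reachable position has rank greater than $k$ is at most
\[\Pr\big(|E^*(M)|>(q+\eta)n\big)+m(q+\eta)^k.\]
For $k=\lceil(1+\eta)\ln n/\ln(1/(q+\eta))\rceil$, this tends to $0$ by Theorem~\ref{thm:main}.

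For the lower bound, fix $0<\alpha'<\alpha$ and put $q'=1-e^{-\theta(\alpha')}$. Run the process on $\lfloor\alpha'n\rfloor$ rows, and let $G$ be the set of clean elements when it stops. A dirty element is first drawn in a bad step. By Lemma~\ref{lem:bad}(a), whp $|G|=(q'+o(1))n$ and at most $n^{3/2}$ pairs of elements have intersecting labels. Condition on such an outcome, and put $k=\lfloor(1-\eta)\ln n/\ln(1/q')\rfloor$.

Each remaining row has its first $k$ elements in $G$ with probability $n^{-1+\eta+o(1)}$. Given this, their labels are pairwise disjoint with probability $1-O(k^2n^{-1/2})$. There are $\Theta(n)$ remaining rows, and they are independent, so whp one of them has both properties. By Lemmas~\ref{lem:invariant} and~\ref{lem:closed}, this row has a reachable position of rank greater than $k$. Finally let $\eta\to0$ and $\alpha'\to\alpha$.
\end{proof}

\section{Reachable sets above the threshold}

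We must now cover many elements simultaneously. Say that a set $D\subseteq B$ is \emph{flexible} if, for every row $r$ and every element $b\notin D$, some closed partial matching covers $D$ and uses neither $r$ nor $b$. We first treat sets that avoid a small exceptional set.

\begin{lemma}\label{lem:base}
Let $m/n\to\alpha\in(1/e,1]$ and $\delta>0$. There is a constant $c_0>0$ such that whp the following holds for some $U\subseteq B$ with $|U|\le\delta n$. Every $D\subseteq B\setminus U$ with $|D|\le c_0n$ is flexible.
\end{lemma}
\begin{proof}
Let $K$ be a large constant. Call an element $x$ \emph{robust} if there are seven different rows $u$ for which $(u,x)$ has a certificate with fewer than $K$ pairs. Let $U$ be the set of elements that are not robust. Let $\Gamma$ be the bipartite graph that joins each row to its first $K$ elements.

Suppose that $\nu$ is an inclusion-minimal certificate for $(u,x)$ with fewer than $K$ pairs. Its \emph{body} $W$ consists of $u$ and all rows and elements of $\nu$. We have $|W|<2K$ and $x\notin W$. All positions involved have rank at most $K$, so $u$ is adjacent to $x$ in $\Gamma$. Also, $W$ is connected in $\Gamma$, because the pairs of $\nu$ in the component of $u$ already form a certificate.

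\medskip\noindent\emph{Most elements are robust.}
Choose a constant $H\ge2$ so that, for large $n$, the expected number of elements occurring fewer than seven times among $X_1,\dots,X_{\lfloor Hn\rfloor}$ is at most $\delta n/4$. Whp $S=\lfloor Hn\rfloor$. In that case every other element is robust, unless it is drawn in a bad step or in a step with $|R(u_i)|>K$. Lemma~\ref{lem:bad}(b) applies with bounded $\Lambda$. For large $K$ it gives
\[\Ex|U|\le\delta n/4+\Lambda n/K+o(n)\le\delta n/2.\]
Resampling one row can affect the robustness only of elements within distance $2K$ of that row, in the old or the new graph. The maximum degree of $\Gamma$ is at most $\ln n$, except with probability $n^{-\omega(1)}$. The Efron--Stein inequality gives $\operatorname{Var}|U|\le n(\ln n)^{O(1)}$. Hence whp $|U|\le\delta n$.

\medskip\noindent\emph{Small subgraphs are sparse.}
This is a standard first moment calculation. Put $\zeta=1/(24K)$. Any $f$ specified edges belong to $\Gamma$ with probability at most $(K/n)^f$. For $v\le n/(eK)$ and $f=\lceil(1+\zeta)v\rceil$, the expected number of subgraphs with $v$ vertices and $f$ edges is at most
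\[\binom{2n}{v}\binom{v^2}{f}\Big(\frac Kn\Big)^f\le\Big(2e(eK)^{1+\zeta}(v/n)^\zeta\Big)^v.\]
For a small constant $c_1>0$, the sum of these bounds over $1\le v\le c_1n$ tends to $0$. So we may assume that
\begin{equation}\label{eq:sparse}
\text{every subgraph with $1\le v\le c_1n$ vertices has fewer than $(1+\zeta)v$ edges.}
\end{equation}

\medskip\noindent\emph{Choosing disjoint certificates.}
Put $c_0=c_1/(12K)$, and let $D\subseteq B\setminus U$ with $|D|\le c_0n$. Fix a row $r$ and an element $b\notin D$. For each $x\in D$ take seven minimal certificates, for different rows, as in the definition of robustness.

No vertex lies in three of their bodies. Otherwise the union of these three bodies would be connected and joined to $x$ by three edges. This would be a subgraph with at most $6K$ vertices and more edges than vertices, contrary to \eqref{eq:sparse}. We can therefore keep three bodies for each $x\in D$ that contain neither $r$ nor $b$. From now on we consider only these bodies.

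We claim that every nonempty $D'\subseteq D$ contains an element $x$ with a body $W$ satisfying
\begin{equation}\label{eq:peel}
W\cap W'=\varnothing\quad\text{for every body $W'$ of an element of $D'\setminus\{x\}$ with $x\notin W'$.}
\end{equation}
Suppose not. Let $W$ be any body of any $x\in D'$, and let $u$ be its row. Then $W$ meets a body $W'$ of some $x'\in D'\setminus\{x\}$ with $x\notin W'$. The set $W\cup W'\cup\{x'\}$ is connected and avoids $x$. So there is a path $x,u,\dots,x'$ with at most $4K$ vertices.

The union of these $3|D'|$ paths has $v\le12K|D'|\le c_1n$ vertices. In this union, the elements of $D'$ have degree at least three, and all other vertices have degree at least two. It therefore has at least $v+|D'|/2\ge(1+\zeta)v$ edges. This contradicts \eqref{eq:sparse} and proves the claim.

We now show by induction on $|D'|$ that $D'$ can be covered by closed partial matchings $\nu\cup\{(u,x)\}$ with $x\in D'$ and pairwise disjoint bodies. Choose $x$ and $W$ as in \eqref{eq:peel}, and cover $D'\setminus\{x\}$ by induction. If $x$ is covered too, we are done. Otherwise none of the bodies used contains $x$. They are then all disjoint from $W$, and we add the matching that belongs to $W$.

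For $D'=D$, Lemma~\ref{lem:closed}(ii) combines these matchings into one that covers $D$ and uses neither $r$ nor $b$.
\end{proof}

It remains to remove the exceptional set. We do so with a small reserve of rows.

\thmSets*
\begin{proof}
We show that whp every set of at most $cn$ elements is flexible. By Lemma~\ref{lem:closed}(i), this proves the statement about sets. For a position $(r,b)$, apply it to the set of elements left of $b$ in row $r$.

Put $\delta_j=\exp(-2^j)$ and $\ell_j=8^j$. Fix $k\ge8$ and $\alpha_0$ with $1/e<\alpha_0<\alpha-2^{1-k}$. Let $J$ be the largest integer with $\delta_J\ge n^{-0.4}$, so that $2^J\le\ln n$. Choose disjoint sets of rows $A_0,A_k,A_{k+1},\dots,A_J$ with
\[|A_0|=\lfloor\alpha_0n\rfloor,\qquad|A_j|=\lfloor2^{-j}n\rfloor\quad(k\le j\le J).\]
Apply Lemma~\ref{lem:base} to the rows in $A_0$ with $\delta=\delta_k$. It gives a constant $c_0$ and an exceptional set, which we call $U_k$.

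For $j=k,\dots,J$ we proceed as follows. A row of $A_j$ is a \emph{candidate} for $x\in U_j$ if $x$ is its leftmost element in $U_j$ and has rank at most $\ell_j$. Each row is a candidate for at most one element. Let $U_{j+1}$ consist of the elements of $U_j$ with fewer than four candidates in $A_j$.

We claim that whp $|U_j|\le\delta_jn$ for all $k\le j\le J$, and $U_{J+1}=\varnothing$. Condition on a set $U_j$ with $|U_j|\le\delta_jn$; it is independent of the rows in $A_j$. A given row is a candidate for a given $x\in U_j$ with probability at least $(\ell_j/n)(1-\ell_j\delta_j)\ge\ell_j/(2n)$. So the number of candidates for $x$ is binomial with mean at least $4^{j-1}$. By the Chernoff bound and $j\ge8$,
\[\Ex|U_{j+1}|\le n\exp(-4^{j-1}/8)\le\delta_{j+3}n.\]
Changing one row changes $|U_{j+1}|$ by at most one. For $j<J$, McDiarmid's inequality gives $|U_{j+1}|\le\delta_{j+1}n$, except with probability $\exp(-n^{0.2}/2)$. For $j=J$, the expectation is at most $\delta_{J+1}^4n<n^{-0.6}$. This proves the claim.

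Furthermore, whp no two elements both have rank at most $\ell_J$ in three different rows. Indeed, $\ell_J\le\ln^3n$, and the expected number of such configurations is $O(n^5(\ell_J/n)^6)=o(1)$.

Assume that all these events hold. Let $|D|\le cn$, and fix a row $r$ and an element $b\notin D$. Starting from $D_{J+1}=D$, we define sets $D_j$ that are disjoint from $U_j\cup\{b\}$, for $j=J,\dots,k$. Each $x\in D_{j+1}\cap U_j$ has at least four candidates in $A_j$. At most one of them is $r$, and at most two have $b$ left of $x$. Choose a remaining candidate $u_x$. Let $D_j$ consist of $D_{j+1}\setminus U_j$ and, for each such $x$, the elements left of $x$ in row $u_x$. Then
\[|D_j|\le|D_{j+1}|+\ell_j\min\{|D_{j+1}|,\delta_jn\}.\]
We use the second term of the minimum for $j\ge h$ and the first for $j<h$, where $h\ge k$ is a constant. This gives
\[\frac{|D_k|}{n}\le\Big(c+\sum_{j\ge h}\ell_j\delta_j\Big)\prod_{j=k}^{h-1}(1+\ell_j).\]
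The product is $e^{O(h^2)}$ and the sum is $e^{-\Omega(2^h)}$. Choosing first $h$ large and then $c$ small, we obtain $|D_k|\le c_0n$.

Hence some closed partial matching on $A_0$ covers $D_k$ and uses neither $r$ nor $b$. For $j=k,\dots,J$ in turn, add the pairs $(u_x,x)$ for all $x\in D_{j+1}\cap U_j$ that are not yet covered. Since $D_j$ is already covered, the matching stays closed, and it now covers $D_{j+1}$. In the end it covers $D$ and uses neither $r$ nor $b$.
\end{proof}

\section{Unavoidable elements and miscellany}\label{sec:misc}

The unavoidable elements show no transition at $1/e$.

\begin{proposition}
Let $m/n\to\alpha\in(0,1)$. The expected number of unavoidable elements that do not occur in the first column is $O(1)$. Consequently, whp there are $(1-e^{-\alpha}+o(1))n$ unavoidable elements.
\end{proposition}
\begin{proof}
All elements of the first column are unavoidable, and whp there are $(1-e^{-\alpha}+o(1))n$ different ones. By the characterization in~\cite{AKM}, an element $x$ is unavoidable exactly when, for some $k$, there are $k$ rows that together have fewer than $k$ different elements left of $x$.

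If such an $x$ is not in the first column, then $k\ge2$, and there is a set $F\not\ni x$ of size $k-1$ with the following property. Each of the $k$ rows starts in $F$, and its leftmost element outside $F$ is $x$. The expected number of these configurations is
\[\sum_{k=2}^m n\binom mk\binom{n-1}{k-1}\Big(\frac{k-1}{n(n-k+1)}\Big)^k
\le\sum_{k\ge2}\frac{k}{k!}\Big(\frac{em}{n-m}\Big)^k=O(1).\qedhere\]
\end{proof}

Although all houses are reachable just above the threshold, a single POM can use only a few of those that have just become reachable. In particular, the constant $c(\alpha)$ in Theorem~\ref{thm:sets} must tend to $0$ as $\alpha$ decreases to $1/e$.

\begin{proposition}
Let $m/n\to\alpha\in(1/e,1]$. Whp there is a set $F$ of $(1/e+o(1))n$ elements such that every POM uses at most $(\alpha-1/e+o(1))n$ elements of $F$.
\end{proposition}
\begin{proof}
Let $M'$ consist of the first $m'=\lfloor n/e-n^{2/3}\rfloor$ rows, and put $F=B\setminus E^*(M')$. Theorem~\ref{thm:main}(a) gives the size of $F$.

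Run the greedy algorithm on $M$ in any order, and simultaneously on $M'$ in the induced order. By induction, the elements picked in $M'$ are always among those picked in $M$. Indeed, when a row picks $x$ in $M'$, all elements left of $x$ are taken in both runs, so in $M$ the element $x$ is either already taken or picked now. Hence every POM of $M$ uses at least $m'$ elements outside $F$.
\end{proof}

We have not determined the best constant $c(\alpha)$, nor what happens for $n/e-n^{2/3}<m<n/e+n^{1-\gamma}$. It would be interesting to know whether all houses become reachable within $O(\sqrt n)$ applicants of the point at which envy-free matchings cease to exist.

\end{document}
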